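# A hardest law-invariant coherent risk measure for each power-like distortion function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belomestny and Krätschmer proved a central limit theorem for plug-in estimates of law-invariant coherent risk measures. Its integrability condition involves only the distribution and the distortion function associated with the risk measure. We show that, for concave distortion functions of power-like growth at zero, no choice of estimator allows the loss-tail part of this condition to be relaxed. For each such distortion function we construct one risk measure whose local minimax risk is, up to constants, the largest possible for all loss tails and all sample sizes simultaneously. Here "local" means that the loss tail is known up to a factor of two. If the loss-tail condition fails, every sequence of estimators fails to be $\sqrt n$-consistent at some fixed distribution in this neighbourhood. The same risk measure remains hardest under strong mixing with exponential or summable polynomial rates, and we determine the exact loss-tail condition in those cases too.

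## 1 Introduction

The value of a law-invariant coherent risk measure $\rho$ is usually estimated by evaluating $\rho$ at the empirical distribution function. Limit theorems for this estimate were obtained by Pflug and Wozabal (2010), Beutner and Zähle (2010), Belomestny and Krätschmer (2012), and Krätschmer, Schied and Zähle (2015). We refer to the third paper as BK. Its tail condition uses only the values $\psi_\rho(t)$ of $\rho$ at a unit loss occurring with probability $t$. For independent data with distribution function $F$ it reads

$$\int F^{-1/2}(1-F)^{1/2}\,\psi_\rho(F)\,dx<\infty .$$

For exponentially mixing data BK require an additional factor of polynomial size.

One might hope to do better with another estimator. The integral adds up the standard deviations contributed by the dyadic quantile levels, whereas a variance adds up their squares. Moreover, a sum of absolute values can be estimated at a better rate than the plug-in rate (Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)).

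The closest sharpness results do not decide the question. Mason and Shorack (1992) characterize asymptotic normality of $L$-statistics. Del Barrio, Giné and Matrán (1999) show that $\int\sqrt{F(1-F)}\,dx<\infty$ is necessary for the empirical Wasserstein distance to be of order $n^{-1/2}$. Bartl and Tangpi (2023) exhibit slow rates for plug-in risk estimates along two-point distributions. Lower bounds for arbitrary estimators are available for the average value at risk; see Bartl and Eckstein (2024) and, for mixing data, Mulumudi et al. (2026).

We prove a converse to BK that holds for all estimators. Let $\psi$ be a concave distortion function satisfying the growth condition (AP) below, for instance one that is regularly varying at zero with index in $]0,1[$. We construct a single risk measure $\rho^*$ with $\psi_{\rho^*}=\psi$ and obtain three results.

1. For every $F$ and $n$ we find, up to constants, the minimax risk of estimating $\rho^*$ when the loss tail is within a factor of two of that of $F$ and the rest of the distribution is known. Up to constants, no risk measure in BK's class with the same $\psi$ is harder.
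2. If BK's integral diverges in the loss tail, any sequence of estimators makes errors of this minimax order infinitely often at one fixed distribution. In particular it is not $\sqrt n$-consistent there.
3. Both statements extend, with the same $\rho^*$, to a class of strong mixing rates. Under exponential mixing the exact extra factor in the loss tail is $\sqrt{\ln(1/F)}$.

Several ingredients are borrowed. The upper bounds are weighted versions of the estimates of Dedecker and Merlevède (2017). Comparing two priors with many equal moments follows Lepski et al. (1999). Hiding a coset of a linear code in noise goes back to Wyner (1975), and codes were used to build hard functionals by Nemirovski (2000) and Koltchinskii and Zhilova (2021). Lower bounds at a fixed distribution appear in Ritov and Bickel (1990).

The main difficulty here is that the code must be matched to $F$, $n$ and the mixing rate, while $\rho^*$ may depend on none of them. We overcome it by letting the distribution select the code: the shape of its quantile function on one dyadic level determines how $\rho^*$ acts on the following levels.

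Section 2 fixes the setting. Section 3 states the results for independent data and Section 4 those for dependent data. Section 5 contains the construction and three auxiliary propositions, which are proved in Section 6. Section 7 proves the main results. The appendices contain a coding lemma and the limit theorem under mixing.

## 2 Main setup

A *distortion function* is a nondecreasing map of $[0,1]$ into itself fixing $0$ and $1$. Fix a continuous concave distortion function $\psi$. Let $\mathbb F_\psi$ be the set of distribution functions $F$ with $\int_{-\infty}^0\psi(F)\,dx+\int_0^\infty(1-F)\,dx<\infty$. For a concave distortion function $\varphi\le\psi$ and $F\in\mathbb F_\psi$ put

$$\rho_\varphi(F)=\int_{-\infty}^0\varphi(F(x))\,dx-\int_0^\infty[1-\varphi(F(x))]\,dx .$$

Let $\mathcal R(\psi)$ consist of all functionals $\rho=\sup_{\varphi\in\Psi}\rho_\varphi$, where $\Psi$ is a set of concave distortion functions with pointwise supremum $\psi$.

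On the space of random variables with $\int_0^\infty\psi(\mathbb P(|X|>x))\,dx<\infty$, each $\rho\in\mathcal R(\psi)$ is a law-invariant coherent risk measure with $\psi_\rho=\psi$. It satisfies BK's continuity condition (AC), namely $\psi_\rho(0+)=0$ and $\rho(F_{-(X-k)^+})\to0$ as $k\to\infty$ for $X\ge0$. Conversely, by Proposition 5.1 of BK, every law-invariant coherent risk measure with (AC) and $\psi_\rho=\psi$ has such a representation.

Primes on concave functions denote right derivatives. Our growth condition is the following.

**(AP)** $\quad 0<\liminf_{t\to0+}\dfrac{t\psi'(t)}{\psi(t)}\le\limsup_{t\to0+}\dfrac{t\psi'(t)}{\psi(t)}<1.$

Under (AP) we have $t/\psi(t)\to0$. We may therefore fix $\beta\in\,]0,1/2[$ and $t_0\in\,]0,1/4]$ such that $\beta\le t\psi'(t)/\psi(t)\le1-\beta$ on $]0,t_0]$ and $t_0/\psi(t_0)\le\zeta:=(1-0.95^\beta)/2$. Then

$$(t/s)^{1-\beta}\le\psi(t)/\psi(s)\le(t/s)^\beta\qquad(0<t\le s\le t_0).\tag{1}$$

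The *neighbourhood* $\mathcal N(F)$ of $F\in\mathbb F_\psi$ is the set of distribution functions $G$ with

$$F/2\le G\le 2F,\qquad G(x)=F(x)\ \text{ whenever }F(x)\ge t_0 .$$

We observe $X_1,\dots,X_n$ with an unknown distribution function $G\in\mathcal N(F)$ and write $G_n$ for the empirical distribution function. An *estimator* is any measurable function of the sample. It may depend on $\rho$, $F$ and, in Section 4, the mixing rate.

We write $q_F$ for the left-continuous quantile function. We call $F$ *smooth* if it is continuous and has a continuous positive derivative on $\{0<F<1\}$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, and $H$ dominates the total variation distance.

Finally, a concave distortion function satisfies $|\varphi(s)-\varphi(t)|\le|s-t|\varphi(t)/t$ for all $s\in[0,1]$ and $t\in\,]0,1]$. Hence, if $\tilde G$ vanishes wherever $G$ does,

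$$|\rho(\tilde G)-\rho(G)|\le\int_{\{G>0\}}\frac{\psi(G)}{G}\,|\tilde G-G|\,dx\qquad(\rho\in\mathcal R(\psi)).\tag{2}$$

## 3 Main results

In this section the observations are independent. Since $\lambda\psi(t)\le\psi(\lambda t)\le\psi(t)$ for $\lambda\in\,]0,1[$, BK's integrability condition is equivalent to

**(AI)** $\quad\displaystyle\int_{\{0<F<1\}}F^{-1/2}(1-F)^{1/2}\psi(F)\,dx<\infty.$

Define

$$r_n(F)=\int_{\{0<F<t_0\}}\psi(F)\min\{1,(nF)^{-1/2}\}\,dx .$$

The sequence $\sqrt n\,r_n(F)$ is nondecreasing. It is bounded exactly when the integral in (AI) converges over $\{F<t_0\}$.

**Theorem 3.1.** *Let $\psi$ satisfy (AP). There are $\rho^*\in\mathcal R(\psi)$ and constants $c,C>0$, all depending only on $\psi$, such that the following holds for every $F\in\mathbb F_\psi$.*

*(i) For every $n$,*

$$c\,r_n(F)\le\inf_T\sup_{G\in\mathcal N(F)}\mathbb E_G|T-\rho^*(G)|\le C\,r_n(F).$$

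*The upper bound holds for every $\rho\in\mathcal R(\psi)$.*

*(ii) If $\sqrt n\,r_n(F)\to\infty$, then for every sequence $(T_n)$ of estimators there is a $G\in\mathcal N(F)$ with*

$$\mathbb P_G\big(|T_n-\rho^*(G)|\ge c\,r_n(F)\big)\ge1/4\quad\text{for infinitely many }n .$$

*If $F$ is smooth, both lower bounds hold with smooth $G$.*

**Corollary 3.2.** *Let $\psi$ satisfy (AP), and let $F\in\mathbb F_\psi$ be smooth with $\int_0^\infty\sqrt{1-F}\,dx<\infty$. The following are equivalent.*

*(a) $F$ satisfies (AI).*

*(b) $\sqrt n[\rho(G_n)-\rho(G)]$ converges in law for every $\rho\in\mathcal R(\psi)$ and every smooth $G\in\mathcal N(F)$.*

*(c) There are estimators $T_n$ such that $\sqrt n[T_n-\rho^*(G)]$ is tight for every smooth $G\in\mathcal N(F)$.*

No uniformity in $G$ is required in (c). The proofs are given in Section 7.

**Remark 3.3.** For $F$ as in Corollary 3.2, the proof shows that the plug-in estimate has risk $O(r_n(F))$ uniformly over $\mathcal N(F)$. It is therefore rate optimal for $\rho^*$, whether or not (AI) holds.

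**Remark 3.4.** The results describe what can be deduced from $\psi_\rho$ and the loss tail. Particular members of $\mathcal R(\psi)$ may be easier to estimate, and we do not claim that the condition on the gain tail is necessary. Condition (AP) cannot simply be omitted. For $\psi(t)=t$ the only member of $\mathcal R(\psi)$ is the negative mean, for which a finite variance suffices.

**Example 3.5.** Let $\psi(t)=t+(1-t)t^{1/p}$ with $1<p<2$. This is the associated distortion function of a one-sided moment risk measure. Put $q=2p/(2-p)$, and let $F$ be smooth with $F(x)\asymp(|x|\ln^a|x|)^{-q}$ as $x\to-\infty$, where $a\ge0$. The integrand of (AI) is of order $1/(|x|\ln^a|x|)$ in the loss tail. The region $\{F<1/n\}$ contributes $O(n^{-1/2}\ln^{-a}n)$ to $r_n(F)$. Hence

$$\sqrt n\,r_n(F)\asymp\begin{cases}1,&a>1,\\ \ln\ln n,&a=1,\\ (\ln n)^{1-a},&a<1.\end{cases}$$

**Discussion.** Theorem 3.1 cannot be proved by comparing two distributions. Let $\Lambda(y)=\int_{\{x\ge y,\ 0<F(x)<t_0\}}\psi(F)/F\,dx$. As $\Lambda$ is nonincreasing, $\int\Lambda^2dG\le2\int\Lambda^2dF$ on $\mathcal N(F)$. By (2), Fubini's theorem and the Cauchy–Schwarz inequality,

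$$|\rho(\tilde G)-\rho(G)|\le2\int\Lambda\,|d\tilde G-dG|\le6\,\|\Lambda\|_{L^2(F)}\,H(\tilde G,G)\qquad(G,\tilde G\in\mathcal N(F)).$$

In Example 3.5 we have $\Lambda^2\asymp F^{-1}\ln^{-2a}(1/F)$ in the loss tail, so $\Lambda\in L^2(F)$ when $a>1/2$. For $1/2<a\le1$, the functional $\rho^*$ is thus Lipschitz in Hellinger distance on $\mathcal N(F)$ but has no $\sqrt n$-consistent estimator there.

## 4 Extension to dependent data

For a strictly stationary sequence $(X_i)_{i\in\mathbb Z}$, let $\alpha(i)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(X_j:j\le0)$ and $E'\in\sigma(X_j:j\ge i)$. We fix a rate $\bar\alpha$ satisfying the following condition.

**(AR)** The sequence $\bar\alpha:\mathbb N\to[0,\infty[$ is nonincreasing, and for some $A\ge1$ we have $\sum_{i\ge m}\bar\alpha(i)\le Am\bar\alpha(m)$ for all $m\ge1$.

Let $\mathcal P(G)$ be the set of laws of strictly stationary sequences with marginal $G$ and $\alpha\le\bar\alpha$. Put $\ell(t)=\min\{i\ge1:\bar\alpha(i)\le t\}$. Condition (AR) covers:

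- independence, where $\bar\alpha=0$ and $\ell=1$;
- exponential rates, where $\ell(t)\asymp\ln(e/t)$;
- the rates $i^{-\theta}$ with $\theta>1$, where $\ell(t)\asymp t^{-1/\theta}$.

From now on,

$$r_n(F)=\int_{\{0<F<t_0\}}\psi(F)\min\Big\{1,\sqrt{\frac{\ell(F)}{nF}}\Big\}\,dx .$$

**Theorem 4.1.** *Assume (AP) and (AR). Theorem 3.1 remains true with the same $\rho^*$ and with constants depending only on $\psi$ and $A$. In (i) the supremum is now over $G\in\mathcal N(F)$ and $\mathbb P\in\mathcal P(G)$. In (ii) one obtains a fixed $G$ and a fixed $\mathbb P\in\mathcal P(G)$.*

The corresponding integrability condition is

**(AI$_\ell$)** $\quad\displaystyle\int_{\{0<F<1\}}F^{-1/2}(1-F)^{1/2}\,\ell\big(F(1-F)\big)^{1/2}\,\psi(F)\,dx<\infty.$

It suffices for the limit theorem, even without (AP).

**Theorem 4.2.** *Assume (AR), and let $\rho=\sup_{\varphi\in\Psi}\rho_\varphi\in\mathcal R(\psi)$. Let $G\in\mathbb F_\psi$ satisfy (AI$_\ell$), with $q_G$ continuous on $]0,1[$. Under every $\mathbb P\in\mathcal P(G)$, the sequence $\sqrt n[\rho(G_n)-\rho(G)]$ converges in law to $\max_{\varphi\in S}Z(\varphi)$. Here $S$ is the set of $\varphi$ in the uniform closure of $\Psi$ with $\rho_\varphi(G)=\rho(G)$, and $Z$ is a continuous centered Gaussian process with*

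$$\mathbb E[Z(\varphi_1)Z(\varphi_2)]=\iint_{\{0<G<1\}^2}\varphi_1'(G(x))\varphi_2'(G(y))\sum_{i\in\mathbb Z}\operatorname{Cov}(1_{\{X_0\le x\}},1_{\{X_i\le y\}})\,dx\,dy .$$

**Corollary 4.3.** *Assume (AP) and (AR). Let $F\in\mathbb F_\psi$ be smooth, and suppose the integral in (AI$_\ell$) converges over $\{F\ge t_0\}$. Then (AI$_\ell$) is equivalent to each of (b) and (c) in Corollary 3.2, where these are now required under every $\mathbb P\in\mathcal P(G)$.*

For exponential rates, the integrand in BK's condition (AI′) is at least a constant times $[F(1-F)]^{-\delta}$ times that of (AI), for some $\delta>0$. Theorem 4.2 replaces this power by the square root of a logarithm. Corollary 4.3 shows that no further improvement is possible in the loss tail. For sample means, a logarithmic correction is known from Doukhan, Massart and Rio (1994).

**Example 4.4.** BK illustrate (AI) with a normal distribution $F$ and

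$$\psi(t)=\sqrt t\,\frac{1+\ln100}{1+\ln100-\ln t}.$$

This $\psi$ satisfies (AP), and $r_n(F)\asymp n^{-1/2}$ for independent data. Under an exponential rate, the integrand of (AI$_\ell$) is of order $1/|x|$ as $x\to-\infty$. The inequality $nF\ge\ell(F)$ holds up to $|x|\asymp\sqrt{\ln n}$, and the remaining region contributes $o(n^{-1/2})$. Hence

$$r_n(F)\asymp n^{-1/2}\ln\ln n .$$

Every $G\in\mathcal N(F)$ satisfies (AI). So BK's theorem for dependent data is false with $\delta=0$, and no other estimator restores the rate $\sqrt n$.

## 5 Auxiliary results

We assume (AP) and (AR). The first tool is proved in Appendix A.

**Lemma 5.1.** *There is a set $\mathcal C\subset\{\pm1\}^{\mathbb N}$ such that for every $L\ge1$ there are probability measures $\mu_0,\mu_1$ on $\{\pm1\}^L$ with the following properties.*

*(i) If $b_1\ge\dots\ge b_L\ge0$, then $\max_{w\in\mathcal C}\sum_{j\le L}b_jw_j\theta_j$ equals $\sum_jb_j$ for $\theta$ in the support of $\mu_0$. It is at most $\frac{14}{15}\sum_jb_j$ for $\theta$ in the support of $\mu_1$.*

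*(ii) If $H^2(Q_j^{+1},Q_j^{-1})\le2^{-50}$ for all $j\le L$, then the two mixtures $\int\bigotimes_jQ_j^{\theta_j}\,\mu_i(d\theta)$, $i=0,1$, are at total variation distance at most $1/3$.*

**The risk measure.** Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$, and put

$$e_m(v)=\cos(2\pi(2m-1)v)-\cos(4\pi mv),\qquad m\ge1 .$$

These functions are orthonormal, and they are orthogonal to $1$ and to $\sin(2\pi v)$. Both $e_m$ and $e_m'$ vanish at $0$ and $1$. Also $|e_m|\le2$ and $|e_m''|\le32\pi^2m^2$.

For a permutation $\sigma$ of $\{1,\dots,L\}$ let $m(\sigma,i)=L^3+iL+\sigma(i)$. This integer lies in $[3,3L^3]$ and determines $L$, $i$ and $\sigma(i)$. Put

$$g_\sigma=\frac1L\sum_{i=1}^L\frac{e_{m(\sigma,i)}}{m(\sigma,i)^2},\qquad f_\sigma=\frac1{4L}\sum_{i=1}^Le_{m(\sigma,i)} .$$

A *word* is one of the finite sequences of functions

$$(e_1),\qquad(-e_1),\qquad(g_\sigma,\,w_{\sigma(1)}e_1,\dots,w_{\sigma(L)}e_1),$$

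where $L$, $\sigma$ and $w\in\mathcal C$ are arbitrary. A *text* $p=(p_k)_{k\ge1}$ is an infinite concatenation of words. Its entries are called *letters*.

Let $t_k=2^{-k}t_0$. For $k\ge1$, *level* $k$ is the interval $]t_k,2t_k]$. Its *window* is the image of $[0,1]$ under $z_k(v)=t_k(5+2v)/4$. Given a text $p$, define $P_p(z_k(v))=\psi(t_k)p_k(v)$, and let $P_p=0$ outside the windows.

Set $M=512\pi^2$, $\kappa=\zeta/16$ and $\gamma=\kappa\beta^2/(4M)$. For $t\le t_0$ put

$$D(t)=\psi(t)-\frac{t}{t_0}\psi(t_0),\qquad\chi(t)=M\int_0^{t_0}(t\wedge s)\Big(1-\frac{t\vee s}{t_0}\Big)\frac{\psi(s)}{s^2}\,ds,$$

and let $D=\chi=0$ on $[t_0,1]$. Define

$$\varphi_0=\psi-\kappa D+\gamma\chi,\qquad\varphi_p=\varphi_0+\gamma P_p .$$

For $0<s<t_0$ let $\tau_s$ interpolate linearly between $(0,0)$, $(s,\psi(s))$ and $(1,1)$. Our risk measure is

$$\rho^*=\max\Big\{\sup_p\rho_{\varphi_p},\ \sup_{0<s<t_0}\rho_{\tau_s}\Big\}.$$

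The second supremum serves only to make the associated distortion function exactly $\psi$.

**The distributions.** Fix $F\in\mathbb F_\psi$, and put

$$x_k=q_F(t_k),\qquad\Delta_k=x_{k-1}-x_k,\qquad c_k=\psi(t_k)\Delta_k/2 .$$

On $[x_k,x_{k-1}[$ we have $t_k\le F<2t_k$, so $\sum_kc_k<\infty$.

Choose a nondecreasing function $q$ on $]0,1[$ that equals $q_F$ on $[t_0,1[$, is continuous on $]0,t_0]$ and satisfies $q(t_k)=x_k$. On the $k$-th window let it be affine with increment $\Delta_k/2$. Let it be strictly increasing on level $k$ whenever $\Delta_k>0$. If $F$ is smooth, we use the gaps between the windows to give $q$ a continuous positive derivative on $]0,1[$.

A *profile* is a sequence $h=(h_k)_{k\ge1}$ of continuous functions on $[0,1]$ with $|h_k|\le1/2$ and $h_k(0)=h_k(1)=\int_0^1h_k=0$. Let $G_h$ have the quantile function $q_h$ that equals $q$ outside the windows and satisfies

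$$q_h(z_k(v))=q(z_k(v))+\frac{\Delta_k}2\int_0^vh_k .$$

Then $t_k\le G_h<2t_k$ on $[x_k,x_{k-1}[$, and $G_h=F$ outside these intervals. Hence $G_h\in\mathcal N(F)$. If $F$ is smooth, so is $G_h$. We write $G_0$ for the distribution function of the zero profile.

For a finite interval $J$ of levels put

$$V(J)=\sup_p\sum_{k\in J}c_k\langle p_k,h_k\rangle .$$

Call $J$ *closed* for $h$ if this supremum is attained by a text in which $J$ is filled exactly by whole words. This property depends only on $(h_k)_{k\in J}$. Optimal words can be concatenated, so a union of adjacent closed intervals is closed. For the same reason, if $\mathbb N$ is partitioned into closed intervals $J$, then

$$\sup_p\sum_{k\ge1}c_k\langle p_k,h_k\rangle=\sum_JV(J).\tag{3}$$

**Proposition 5.2.** *We have $\rho^*\in\mathcal R(\psi)$, and the following statements hold.*

*(i) For every profile $h$,*

$$\rho^*(G_h)=\rho_{\varphi_0}(G_0)+\sum_k\frac{\Delta_k}2\langle\varphi_0\circ z_k,h_k\rangle+\gamma\sup_p\sum_kc_k\langle p_k,h_k\rangle .$$

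*(ii) There are numbers $s_k$ such that $u_k=e_1+s_k\sin(2\pi\,\cdot)$ satisfies $\langle\varphi_0\circ z_k,u_k\rangle=0$ and $|u_k|\le U:=2+8\pi/\beta$.*

*(iii) If $h_k=\varepsilon u_k$, then $\{k\}$ is closed and $V(\{k\})=c_k|\varepsilon|$.*

*(iv) Let $\sigma$ be a permutation of $\{1,\dots,L\}$. Suppose $h_a=f_\sigma$ and $h_{a+i}=\varepsilon_iu_{a+i}$ for $1\le i\le L$, and put $y_i=c_{a+i}\varepsilon_i$. If $c_a\ge72L^8\sum_i|y_i|$, then $J=\{a,\dots,a+L\}$ is closed and*

$$V(J)=c_a\langle g_\sigma,f_\sigma\rangle+\max_{w\in\mathcal C}\sum_{i=1}^Lw_{\sigma(i)}y_i .$$

**The observations.** Put

$$\ell_k=\ell(4t_k),\qquad\nu_k=nt_k/\ell_k,\qquad b_k=c_k\min\{1,\nu_k^{-1/2}\}.$$

The number $\nu_k$ plays the role of an effective sample size at level $k$. Note that $\nu_{k+1}\le\nu_k/2$.

**Proposition 5.3.** *One can assign to each profile $h$ a law $\mathbb P_h\in\mathcal P(G_h)$ so that the following holds for every $n$.*

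*(i) The sample is a function, not depending on $h$, of independent random elements $W_0,W_1,\dots$. The law of $W_0$ does not depend on $h$. For $k\ge1$ the law $Q_k(h_k)$ of $W_k$ depends only on $h_k$.*

*(ii) If $|\varepsilon|U\le1/2$, then $H^2(Q_k(\varepsilon u_k),Q_k(0))\le8U^2\varepsilon^2(\nu_k+t_k)$.*

*(iii) If two profiles agree on levels $1,\dots,k$, the laws of their samples are at total variation distance at most $nt_k$.*

Both lower bounds will follow from the next statement.

**Proposition 5.4.** *There is $\bar c\in\,]0,1]$, depending only on $\psi$, with the following property. Let $T$ be an estimator based on $n$ observations, and let $J=\{k_1,\dots,k_2\}$. Let $(h_k)_{k<k_1}$ be given, with $\{1,\dots,k_1-1\}$ closed or empty. Then these functions extend to a profile $h$ such that $J$ is closed, $h_k=0$ for $k>k_2$, and*

$$\mathbb P_h\Big(|T-\rho^*(G_h)|\ge\bar c\sum_{k\in J}b_k\Big)\ge\frac13 .$$

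## 6 Proofs of Propositions 5.2, 5.3 and 5.4

**Proof of Proposition 5.2.** By (1) and the inequality $1-u^\beta\ge\beta(1-u)$, we have for $t\le t_0$

$$\chi(t)\le\frac{2M}\beta\Big(1-\frac t{t_0}\Big)\psi(t),\qquad D(t)\ge\beta\Big(1-\frac t{t_0}\Big)\psi(t).$$

Thus $2\gamma\chi\le\kappa D$. On $]0,t_0[$ we have $-\chi''=M\psi(t)/t^2$. The function $P_p$ is continuously differentiable there, and on the $k$-th window

$$|P_p''(t)|\le128\pi^2\psi(t_k)/t_k^2\le M\psi(t)/t^2 .$$

So $\chi\pm P_p$ are concave on $[0,t_0]$. They vanish at both ends, whence $|P_p|\le\chi$. It follows that

$$(1-\kappa)\psi\le\varphi_p\le\psi,\qquad\varphi_p=\psi\ \text{ on }[t_0,1].\tag{4}$$

On $[0,t_0]$ the function $\psi-\kappa D$ is $(1-\kappa)\psi$ plus a linear function, so $\varphi_p$ is concave there. By (4), its left derivative at $t_0$ is at least that of $\psi$. Hence $\varphi_p$ is concave on $[0,1]$. It attains its maximum at $1$, so it is a distortion function. The same argument applies to $\varphi_0$. Since $\tau_s\le\psi$ and $\tau_s(s)=\psi(s)$, we obtain $\rho^*\in\mathcal R(\psi)$.

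(i) For continuous $f$ we have $\int_{x_k}^{x_{k-1}}f(G_h)\,dx=\int_{t_k}^{2t_k}f\,dq_h$. On the window, $dq_h=\frac12\Delta_k(1+h_k(v))\,dv$. Letters have mean zero, so the claimed expression equals $\sup_p\rho_{\varphi_p}(G_h)$. It remains to show that $\rho_{\tau_s}(G_h)\le\rho_{\varphi_p}(G_h)$.

We have $\tau_s(t)=t\psi(s)/s$ for $t\le s$, and $\tau_s(t)\le\psi(s)+t$ for $t\ge s$. By (1) and the choice of $t_0$,

$$\tau_s(t)\le\big[\min\{t/s,s/t\}^\beta+\zeta\big]\psi(t)\qquad(0<t\le t_0).$$

Therefore $\tau_s\le(1-\zeta)\psi$ on $]0,t_0]$ outside $]0.95s,s/0.95[$. This exceptional interval meets level $k$ in a set of length at most $2t_k(1-0.95^2)<t_k/4$, which is less than half the window. Using (4), we get

$$\int_{t_k}^{2t_k}(\psi-\tau_s)\,dq_h\ge\frac\zeta8\psi(t_k)\Delta_k=2\kappa\psi(t_k)\Delta_k\ge\int_{t_k}^{2t_k}(\psi-\varphi_p)\,dq_h .$$

On $[t_0,1]$ we have $\tau_s\le\psi=\varphi_p$. This proves (i).

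(ii) The function $[\varphi_0-(1-\kappa)\psi]/\kappa$ is what $\varphi_0$ would be with $\kappa=1$. By the first part of the proof it is nondecreasing. Hence $\beta\psi(t)/(2t)\le\varphi_0'(t)\le\psi(t)/t$ on $]0,t_0[$. For $f=\varphi_0\circ z_k$ this gives $\beta\psi(t_k)/8\le f'\le\psi(t_k)/2$. Consequently

$$|\langle f,e_1\rangle|=|\langle f-f(0),e_1\rangle|\le\frac{\psi(t_k)}2,$$

$$-\langle f,\sin(2\pi\,\cdot)\rangle=\int_0^1f'(v)\frac{1-\cos2\pi v}{2\pi}\,dv\ge\frac{\beta\psi(t_k)}{16\pi}.$$

So $s_k$ exists and $|s_k|\le8\pi/\beta$.

(iii) This follows from $\langle\pm e_1,u_k\rangle=\pm1$ and $\langle g_\sigma,u_k\rangle=0$.

(iv) We have $\langle g_\sigma,f_\sigma\rangle=(4L^2)^{-1}\sum_im(\sigma,i)^{-2}$. For any other letter $g$, the number $\langle g,f_\sigma\rangle$ is obtained by deleting at least one term of this sum. It is therefore smaller by at least $1/(36L^8)$.

A text with $p_a\ne g_\sigma$ thus has value on $J$ at most

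$$c_a\langle g_\sigma,f_\sigma\rangle-\frac{c_a}{36L^8}+\sum_i|y_i|\le c_a\langle g_\sigma,f_\sigma\rangle-\sum_i|y_i| .$$

In a text with $p_a=g_\sigma$, one word fills $J$ exactly. Its value is $c_a\langle g_\sigma,f_\sigma\rangle+\sum_iw_{\sigma(i)}y_i$, which is at least the last bound. Every $w\in\mathcal C$ occurs in such a text. ∎

**Proof of Proposition 5.3.** For $k\ge1$ define $\pi_k$ by $(1-\pi_k)^{\ell_k}=(1-2t_k)/(1-t_k)$. Then

$$\ell_k\pi_k\le\ln\frac{1-t_k}{1-2t_k}\le2t_k .$$

Take independent variables $\xi_{k,s}$ for $k\ge0$ and $s\in\mathbb Z$. For $k\ge1$, let $\xi_{k,s}$ be a blank symbol with probability $1-\pi_k$. Otherwise let it be $q_h$ evaluated at a uniform point of level $k$. Let $\xi_{0,s}$ be $q_F$ evaluated at a uniform point of $]t_0,1[$, and put $\ell_0=1$.

Call $k$ *active at time $i$* if some $\xi_{k,s}$ with $i-\ell_k<s\le i$ is not blank. For $k\ge0$, the probability that no level greater than $k$ is active is

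$$\prod_{j>k}\frac{1-t_{j-1}}{1-t_j}=1-t_k.\tag{5}$$

So there is almost surely a largest active $k$. Let $X_i$ be its most recent nonblank variable at time $i$. The sequence $(X_i)$ is strictly stationary. By (5) it uses level $k\ge1$ with probability $t_k$, which is the length of that level. Hence its marginal is $G_h$.

Now replace all $\xi_{k,s}$ with $k\ge1$ and $s\le0$ by blanks. For $i\ge1$ the resulting version of $(X_j)_{j\ge i}$ is independent of the original $(X_j)_{j\le0}$. It differs from $(X_j)_{j\ge i}$ only if some $\xi_{k,s}$ with $i-\ell_k<s\le0$ was not blank. Since $\ell_k>i$ implies $4t_k<\bar\alpha(i)$,

$$\alpha(i)\le\sum_{k:\,\ell_k>i}\ell_k\pi_k\le\sum_{k:\,4t_k<\bar\alpha(i)}2t_k\le\bar\alpha(i).$$

So the law $\mathbb P_h$ of the sequence belongs to $\mathcal P(G_h)$.

Statement (i) holds with $W_k=(\xi_{k,s})_{1-\ell_k<s\le n}$.

For (ii), note that a nonblank variable under $h_k=\varepsilon u_k$ has a density with respect to its law under $h_k=0$. This density lies between $(1+U|\varepsilon|)^{-1}$ and $(1-U|\varepsilon|)^{-1}$, hence within $2U|\varepsilon|$ of $1$. Therefore

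$$H^2(Q_k(\varepsilon u_k),Q_k(0))\le(n+\ell_k)\pi_k\cdot4U^2\varepsilon^2\le8U^2\varepsilon^2(\nu_k+t_k).$$

For (iii), construct both samples from the same blanks and uniform points. They agree unless a level greater than $k$ is active at one of the $n$ times. By (5) this has probability at most $nt_k$. ∎

**Proof of Proposition 5.4.** Fix $\eta>0$ such that

$$U\eta\le2^{-28},\qquad288\,\eta L^8(L+1)^2\le2^{L/2}\quad\text{for all }L\ge1.\tag{6}$$

Put $\varepsilon_k=\eta\min\{1,\nu_k^{-1/2}\}$, so that $c_k\varepsilon_k=\eta b_k$. By Proposition 5.3(ii),

$$H^2(Q_k(\pm\varepsilon_ku_k),Q_k(0))\le8U^2\eta^2(\min\{\nu_k,1\}+t_k).\tag{7}$$

Write $b(S)=\sum_{k\in S}b_k$. We may assume $b(J)>0$.

We construct two finitely supported priors on extensions of the required kind. Their sample mixtures will be at total variation distance at most $1/3$. All values of $\rho^*$ under one prior will exceed all values under the other by at least $\gamma\eta\,b(J)/60$. Comparing $T$ with the midpoint of this gap gives a test, whose two error probabilities must sum to at least $2/3$. The proposition then follows with $\bar c=\gamma\eta/120$.

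Let $J_1=\{k\in J:\nu_k>1\}$. If $b(J_1)=0$, put $S_1=J\setminus J_1$ and $S_2=\emptyset$. Otherwise $J_1=\{k_1,\dots,K\}$ for some $K$, and we let $a$ be its smallest element with

$$b_a\ge\frac{b(J_1)}{4(K-a+1)^2}.$$

Since $\sum_i(4i^2)^{-1}<1/2$, such an $a$ exists and $b(\{k_1,\dots,a-1\})\le b(J_1)/2$. Put $S_1=\{a\}\cup(J\setminus J_1)$ and $S_2=\{a+1,\dots,K\}$. In either situation $b(S_1)+b(S_2)\ge b(J)/2$. Below, every $h_k$ with $k\ge k_1$ that is not specified is zero.

*Case 1: $b(S_1)\ge b(J)/4$.* Compare the zero extension with the extension given by $h_k=\varepsilon_ku_k$ on $S_1$. By (3) and Proposition 5.2(i)–(iii), $J$ is closed for both, and the values of $\rho^*$ differ by $\gamma\eta\,b(S_1)$. As $\nu_k$ decreases geometrically, $\sum_{k\in S_1}(\min\{\nu_k,1\}+t_k)\le4$. By (7), the squared Hellinger distance between the two samples is at most $32U^2\eta^2<1/9$.

*Case 2: $b(S_2)\ge b(J)/4$.* Let $L=K-a\ge1$. Then $\nu_a\ge2^L$, and (6) gives

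$$c_a=b_a\sqrt{\nu_a}\ge\frac{2^{L/2}\,b(J_1)}{4(L+1)^2}\ge72L^8\eta\,b(S_2).\tag{8}$$

Let $b_{(1)}\ge\dots\ge b_{(L)}$ be the ordered values of $b_{a+1},\dots,b_{a+L}$. Choose a permutation $\sigma$ with $b_{a+i}=b_{(\sigma(i))}$. For $\theta\in\{\pm1\}^L$ put

$$h_a=f_\sigma,\qquad h_{a+i}=\theta_{\sigma(i)}\varepsilon_{a+i}u_{a+i}\quad(1\le i\le L).$$

By (8), Proposition 5.2(iv) applies. Together with (3) and the other parts of that proposition, it shows that $J$ is closed and

$$\rho^*(G_h)=R+\gamma\eta\max_{w\in\mathcal C}\sum_{j=1}^Lb_{(j)}w_j\theta_j,$$

where $R$ does not depend on $\theta$.

Draw $\theta$ from $\mu_0$ or from $\mu_1$. By Lemma 5.1(i), the values of $\rho^*$ are separated by at least $\gamma\eta\,b(S_2)/15\ge\gamma\eta\,b(J)/60$.

Only $W_{a+1},\dots,W_{a+L}$ have laws depending on $\theta$, each through its own coordinate. By (7) and the triangle inequality, the two possible laws of each are at squared Hellinger distance at most $64U^2\eta^2\le2^{-50}$. Lemma 5.1(ii) bounds the distance between the mixtures by $1/3$. ∎

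## 7 Proof of the main results

Theorem 3.1 and Corollary 3.2 are the case $\bar\alpha=0$ of Theorem 4.1 and Corollary 4.3. Theorem 4.2 is proved in Appendix B.

We begin with two consequences of (AR). First, let $u>0$ satisfy $u\ge G(x)(1-G(x))$. Splitting the following sum at $\ell(u)$ gives

$$n\operatorname{Var}G_n(x)\le u+2\sum_{i\ge1}\min\{\bar\alpha(i),u\}\le2(1+A)\,u\,\ell(u).\tag{9}$$

Second, let $m=\ell(4t)$ and $j=\lceil4A\rceil$. Then $jm\,\bar\alpha((j+1)m)\le Am\bar\alpha(m)\le4Amt$, so

$$\ell(t)\le(4A+2)\,\ell(4t).\tag{10}$$

**Proof of Theorem 4.1.**

*Upper bound.* Define $\hat G_n=\min\{G_n,F(x_0)\}$ on $]-\infty,x_0[$ and $\hat G_n=F$ on $[x_0,\infty[$. Then $\hat G_n\in\mathbb F_\psi$, and $|\hat G_n-G|\le|G_n-G|\,1_{\{F<t_0\}}$ for $G\in\mathcal N(F)$.

On $\{0<F<t_0\}$ we have $\psi(G)/G\le2\psi(F)/F$. By (9) with $u=2F$,

$$\mathbb E|G_n-G|\le\min\Big\{4F,\ 2\sqrt{(1+A)F\ell(F)/n}\Big\}.$$

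Now (2) yields $\mathbb E|\rho(\hat G_n)-\rho(G)|\le Cr_n(F)$ for every $\rho\in\mathcal R(\psi)$.

For the plug-in estimate there is one additional term. It is at most a constant times $n^{-1/2}$ times the integral in (AI$_\ell$) over $\{F\ge t_0\}$. For smooth $F$ we have $\sqrt n\,r_n(F)\ge r_1(F)>0$, so Remark 3.3 follows.

*Lower bound in (i).* Let $B_n=\sum_{k\ge1}b_k$, recalling that $b_k$ depends on $n$. On $[x_k,x_{k-1}[$ we have $F\ge t_k$ and $\psi(F)\le2\psi(t_k)$. By (10), also $\ell(F)\le(4A+2)\ell_k$ there. Hence

$$r_n(F)\le4\sqrt{4A+2}\;B_n.\tag{11}$$

Apply Proposition 5.4 to $J=\{1,\dots,k_2\}$, where $k_2$ is so large that $b(J)\ge B_n/2$. Every estimator then has risk at least $\bar cB_n/6$ under some $\mathbb P_h$.

*Part (ii).* By (11), $\sqrt nB_n\to\infty$. We build one profile in successive stages. Suppose $(h_k)_{k<k_1}$ has been chosen, with $\{1,\dots,k_1-1\}$ closed or empty.

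For fixed $k$ we have $b_k=O(n^{-1/2})$. So we can choose $n$, larger than all sample sizes used before, with $\sum_{k<k_1}b_k\le B_n/4$. Next choose $k_2\ge k_1$ with

$$\sum_{k>k_2}c_k\le\bar cB_n/16,\qquad nt_{k_2}\le1/12 .$$

Then $J=\{k_1,\dots,k_2\}$ satisfies $b(J)\ge B_n/2$. Proposition 5.4 provides an extension $h'$ with

$$\mathbb P_{h'}\big(|T_n-\rho^*(G_{h'})|\ge\bar cB_n/2\big)\ge1/3 .$$

Keep its first $k_2$ functions and begin the next stage at $k_2+1$.

Let $h$ be the resulting profile, and consider any one stage. The profiles $h$ and $h'$ agree up to level $k_2$, so

$$|\rho^*(G_h)-\rho^*(G_{h'})|\le\sum_{k>k_2}\psi(2t_k)\Delta_k\le4\sum_{k>k_2}c_k\le\bar cB_n/4 .$$

By Proposition 5.3(iii),

$$\mathbb P_h\big(|T_n-\rho^*(G_h)|\ge\bar cB_n/4\big)\ge\frac13-\frac1{12}=\frac14 .$$

This holds at every stage, so (11) proves (ii). If $F$ is smooth, all the $G_h$ are smooth. ∎

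**Proof of Corollary 4.3.** Let $G\in\mathcal N(F)$. On $\{F<t_0\}$ we have $F/2\le G\le2F$ and $G(1-G)\ge F/4$. By (10), condition (AI$_\ell$) passes from $F$ to $G$, and Theorem 4.2 gives (b). Clearly (b) implies (c).

If (AI$_\ell$) fails, its integral diverges over $\{F<t_0\}$. By (10) and monotone convergence, $\sqrt n\,r_n(F)\to\infty$. Part (ii) of Theorem 4.1 then excludes (c). ∎

## A Proof of Lemma 5.1

We use the Gilbert–Varshamov argument. A Hamming ball of radius $d/10$ in $\mathbb F_2^d$ has $v_d\le2^{0.47d}$ points, because the binary entropy of $1/10$ is less than $0.47$.

Choose a subspace $E_d$ that is maximal subject to all its nonzero vectors having weight greater than $d/10$. By maximality, the balls of radius $d/10$ about its points cover $\mathbb F_2^d$. Hence $|E_d^\perp|=2^d/|E_d|\le v_d$. Since $v_d^2<2^d$, some coset of $E_d^\perp$ contains only vectors of weight greater than $d/10$. Fix such a coset.

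Identify $\mathbb F_2^d$ with the multiplicative group $\{\pm1\}^d$. Split $\mathbb N$ into the blocks $\{d,\dots,2d-1\}$, where $d=1,2,4,\dots$, and put $\mathcal C=\prod_dE_d^\perp$. Let $\mu_0$ be the law of the first $L$ coordinates when the blocks are independent and uniform on $E_d^\perp$. Define $\mu_1$ in the same way from the chosen cosets.

(i) The assertion for $\mu_0$ is immediate. Let $\sum'$ run over the powers of two $d$ with $2d-1\le L$. Bounding the weights in each block by the last weight of the preceding block gives

$$\sum_jb_j\le b_1+{\sum}'2d\,b_{2d-1}\le3{\sum}'d\,b_{2d-1}.$$

Let $\theta$ be in the support of $\mu_1$, and let $w\in\mathcal C$. Then $w\theta$ has more than $d/10$ negative entries in each complete block. Therefore

$$\sum_jb_jw_j\theta_j\le\sum_jb_j-\frac15{\sum}'d\,b_{2d-1}\le\frac{14}{15}\sum_jb_j .$$

(ii) Let $\bar Q_j=(Q_j^{+1}+Q_j^{-1})/2$, and write $dQ_j^{\pm1}=(1\pm\omega_j)\,d\bar Q_j$. Then $\int\omega_j\,d\bar Q_j=0$ and $\int\omega_j^2\,d\bar Q_j\le H^2(Q_j^{+1},Q_j^{-1})\le2^{-50}$.

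With respect to $\bar Q=\bigotimes_j\bar Q_j$, the $i$-th mixture has density

$$\sum_{S\subset\{1,\dots,L\}}\Big(\int\prod_{j\in S}\theta_j\,\mu_i(d\theta)\Big)\prod_{j\in S}\omega_j .$$

The products $\prod_{j\in S}\omega_j$ are orthogonal in $L^2(\bar Q)$. The coefficient of $S$ has modulus at most one, and it vanishes unless the indicator of $S$ on each block belongs to $E_d$. So the squared $L^2(\bar Q)$ norm of the density is at most

$$\prod_{d=1,2,4,\dots}\big(1+2^d\,2^{-50d/10}\big)=\prod_{d=1,2,4,\dots}(1+16^{-d})=\frac{16}{15}.$$

Each mixture is thus within total variation distance $1/(2\sqrt{15})$ of $\bar Q$. The claim follows from $1/\sqrt{15}<1/3$. ∎

## B Proof of Theorem 4.2

Replace $\Psi$ by its uniform closure. This set is compact by the Arzelà–Ascoli theorem, since $|\varphi(t)-\varphi(s)|\le\psi(|t-s|)$. By dominated convergence, $\varphi\mapsto\rho_\varphi(\tilde G)$ is continuous for each $\tilde G\in\mathbb F_\psi$, so $\rho$ is unchanged. Put

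$$Y_n=\sqrt n(G_n-G),\qquad Z_n(\varphi)=\sqrt n\int[\varphi(G_n)-\varphi(G)]\,dx .$$

A bounded, centered, strictly stationary sequence in a separable Hilbert space satisfies the central limit theorem if its strong mixing coefficients are summable. The limit covariance is the sum of the autocovariances (Merlevède, Peligrad and Utev (1997)). Thus $Y_n$ converges in law in $L^2(e^{-|x|}dx)$ to a centered Gaussian element $Y$.

Let $K_\epsilon=\{\epsilon\le G\le1-\epsilon\}$, which is a bounded interval. By (9) and (AI$_\ell$),

$$\lim_{\epsilon\to0}\ \sup_n\ \mathbb E\int_{\{0<G<1\}\setminus K_\epsilon}\frac{\psi(G)}G|Y_n|\,dx=0.\tag{12}$$

The same holds for $Y$, by weak convergence on each $K_{\epsilon'}\setminus K_\epsilon$ and monotone convergence as $\epsilon'\to0$.

Fix $\epsilon$, and let $0<\delta<\epsilon/2$. The ergodic Glivenko–Cantelli theorem shows that $\sup|G_n-G|\le\delta$ with probability tending to one. On this event concavity gives, on $K_\epsilon$,

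$$\big|\sqrt n[\varphi(G_n)-\varphi(G)]-\varphi'(G)Y_n\big|\le|Y_n|\,d_{\varphi,\delta},\qquad d_{\varphi,\delta}=\varphi'(G-\delta)-\varphi'(G+\delta).$$

We have $0\le d_{\varphi,\delta}\le2/\epsilon$, and the measure $-d\varphi'$ has mass at most $2/\epsilon$ on $]\epsilon/2,1[$. By Fubini's theorem,

$$\int_{K_\epsilon}d_{\varphi,\delta}^2\,dx\le\frac4{\epsilon^2}\sup_s\operatorname{Leb}\{x\in K_\epsilon:|G(x)-s|\le\delta\}.$$

The right side does not depend on $\varphi$. It tends to zero with $\delta$, because $q_G$ is locally uniformly continuous. This estimate also shows that $\varphi\mapsto\varphi'(G)$ is continuous from $\Psi$ to $L^2(K_\epsilon)$, being a uniform limit of difference quotients.

By the Cauchy–Schwarz inequality and the continuous mapping theorem, the part of $Z_n$ coming from $K_\epsilon$ converges in law in $C(\Psi)$ to $\varphi\mapsto\int_{K_\epsilon}\varphi'(G)Y\,dx$. The remaining part is bounded, uniformly in $\varphi$, by the integral in (12). The approximation theorem for weak convergence (Billingsley (1968), Theorem 4.2) now shows that $Z_n$ converges in law in $C(\Psi)$ to

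$$Z(\varphi)=\int_{\{0<G<1\}}\varphi'(G)\,Y\,dx .$$

This process has the stated covariance. The covariance integral converges absolutely by (9) and (AI$_\ell$).

Finally, the maximum functional on $C(\Psi)$ is Hadamard directionally differentiable, and its derivative at a function is the maximum over that function's maximizers. The delta method for such maps (Shapiro (1991)) gives the limit $\max_{\varphi\in S}Z(\varphi)$. ∎
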